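# Whittle's Index Policy for the Unrelaxed Cow Path Problem Has Worst-Case Ratio Five

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the Cow Path Problem (CPP) in which $k$ unit-speed agents search $m>k$ paths for a single goal with a known prior, so as to minimize the expected search time. Temple and Frazzoli proved that a relaxation with independent goals is Whittle-indexable, and evaluated the resulting heuristic numerically. We show that the single-goal problem is itself indexable when a return to the origin is modeled as a tear-down delay, and we determine the exact worst case of its index policy. For every prior with finite mean that satisfies a mild condition at the origin, the expected search time is at most five times that of the best unrestricted strategy. The constant five is tight for every pair $k<m$.**

## I. Introduction

In the Cow Path Problem (CPP), a team of agents looks for a goal hidden on one of several paths that meet at an origin. An agent notices the goal only by reaching it. When the goal has a known prior, an attractive way to search is to give each path an index, computed from that path alone, and to send the agents to the paths with the best indices.

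Temple and Frazzoli [16] proposed Whittle's index [18] for this purpose. Their main theorem states that the CPP is indexable after a relaxation in which the single goal is replaced by independent goals. That theorem says nothing about the cost of the resulting policy. In a numerical search over priors with three atoms, the largest sub-optimality they found was 38%. Temple's dissertation [15] extends the heuristic to other search problems. We know of no earlier worst-case guarantee for Whittle's policy on the general CPP.

This paper removes the relaxation (Theorem 3.2) and gives a sharp guarantee. Let $J_W$ be the expected search time of the index policy defined in Section III-C, $J^*$ the optimal expected time, and $D\le J^*$ the mean distance to the goal. For all $k<m$ and all regular priors (Definition 1.1), we prove

$$J_W\le(2+\sqrt5)\,J^*+(3-\sqrt5)\,D\le 5J^* \tag{I.1}$$

(Theorem 4.6). For every $k<m$, there are regular priors that bring $J_W/J^*$ arbitrarily close to 5 (Theorem 5.1). The same construction shows that the relaxed index of [16] can also lose a factor arbitrarily close to 5.

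Guarantees are known for other algorithms. Kao and Littman [9] solve the discrete problem with one agent and two paths. With a discrete prior, the CPP is a traveling repairman problem. Sitters [14] gives an approximation scheme for that problem on trees, and Post and Swamy [12] give a 7.183-approximation for $k$ vehicles in any metric. These algorithms plan all paths jointly. Our result concerns the quality of the index rule and does not compete with an approximation scheme.

Closer to our subject is the factor 4 for greedy min-sum ordering [5], [7]. It applies to one searcher whose findings are credited at the end of each step, and Theorem 5.1 shows that it fails for the index policy. If each path carries a single atom, the index policy is Smith's rule for the weighted sum of job midpoints on parallel machines, whose worst-case ratio is $4/3$ [2], [8]. The difficulty with general priors is that paths are abandoned and then retraced.

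### A. Problem Statement

There are $m$ copies of $(0,\infty)$ joined at the origin. The prior consists of Borel measures $\mu_1,\dots,\mu_m$ on these paths, with total mass one. We write

$$F_i(x)=\mu_i((0,x]),\qquad D=\sum_i\int x\,d\mu_i(x).$$

The $k$ agents, $1\le k<m$, start at the origin and move simultaneously at speed at most one.

Every observation is negative until the goal is found. A strategy is therefore a collection of $k$ trajectories fixed in advance. Let $t_i(x)$ be the first time at which some agent reaches the point $x$ of path $i$. The expected search time is

$$J=\sum_i\int t_i(x)\,d\mu_i(x).$$

We let $J^*$ be the infimum of $J$ over all strategies, including those in which agents wait, share a path, or reverse anywhere. Randomization cannot lower this infimum. Since $t_i(x)\ge x$, we have $J^*\ge D$.

*Definition 1.1:* A prior is *regular* if $D<\infty$ and, for each $i$, the function $F_i(x)/x$ attains its supremum over $x>0$.

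The second condition ensures that the index policy has a first move of positive length. It holds for all priors with finite support, for densities with finitely many constant pieces, and for priors supported away from the origin. Corollary 4.7 treats the remaining priors with finite mean.

### B. Belief-state representation

The explored part of path $i$ is an interval $(0,z_i]$. Following [16], we call $z_i$ the *frontier*. The posterior is the prior restricted to the unexplored region and divided by $1-\sum_iF_i(z_i)$. The beliefs about different paths interact only through this divisor, so we work throughout with the unnormalized prior.

## II. Bandit Problems

In a restless bandit problem, rewards add over independently evolving arms, and only $k$ arms may be served at a time. In the CPP the arms are the paths, and moving an agent between arms takes time. Asawa and Teneketzis [1] introduced an index for discounted bandits with such delays, and Niño-Mora [11] treats their index as a Whittle index. Glazebrook, Ruiz-Hernandez and Kirkbride [6] prove indexability under set-up and tear-down costs. The index derived below is a continuous counterpart of theirs.

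### A. Whittle's index heuristic

We use the convention of [16]. In the *subsidy-$\gamma$ problem*, a single path is searched in isolation. Finding the goal pays $\gamma$, and the agent's time costs one per unit.

*Definition 2.1:* Let $\Pi_i(\gamma)$ be the set of states of path $i$ in which the active action is optimal. The path is *indexable* if $\Pi_i(\gamma)$ grows with $\gamma$ from the empty set to the set of all states that have prior mass beyond the frontier. The *Whittle index* of a state is the infimum of the subsidies $\gamma$ for which it lies in $\Pi_i(\gamma)$.

Smaller indices are preferred. An exhausted path has index $+\infty$.

### B. Removing the relaxation

Let $T$ be the time at which the goal is found. For a discount rate $\beta>0$,

$$\mathbb E\,e^{-\beta T}=\sum_i\int e^{-\beta t_i(x)}\,d\mu_i(x). \tag{II.1}$$

The right side is the total reward of $m$ deterministic arms, each of which pays the prior mass that it sweeps. These arms evolve independently. Nevertheless, Equation II.1 is exact for a single goal, because the events of finding it on different paths are disjoint. The same device underlies Kelly's treatment of search among boxes as a bandit problem [10].

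As $\beta\downarrow0$, the quantity $(1-\mathbb E e^{-\beta T})/\beta$ increases to $J$. We therefore prove indexability for all $\beta\ge0$, show that the index is continuous at $\beta=0$, and use the undiscounted index for the search.

## III. Indexability

We omit the subscript $i$ whenever only one path is involved.

### A. Switching Costs

A decision state is a pair $(y,z)$ with $0\le y\le z$, where $z$ is the frontier. If $y>0$, an outbound agent is at $y$. If $y=0$, the path is idle or is just being entered.

The active action moves the agent outward. The passive action leaves an idle path idle, and sends an outbound agent back to the origin. The return is a tear-down delay: it cannot be interrupted, and the path remains occupied until it ends.

A plan for the subsidy problem first continues the current excursion to some depth $x\in[y,\infty]$, where $x=y$ is the passive action. It may then make a sequence of further excursions from the origin, with pauses between them. Its payoff is $\gamma$ times the discounted mass swept, minus the discounted time during which the path is occupied.

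Compared with returning at once, a single excursion to $x$ gains $G(x)=\gamma R(x)-C(x)$, where

$$R(x)=\int_{(z,x]}e^{-\beta(u-y)}\,d\mu(u),\qquad C(x)=\int_y^{2x-y}e^{-\beta t}\,dt .$$

Here $R(x)=0$ for $x\le z$.

### B. Subsidy Scheme

*Lemma 3.1:* The state $(y,z)$ lies in $\Pi(\gamma)$ if and only if $G(x)\ge0$ for some $x\in(y,\infty]$.

*Proof:* Both conditions fail when $\gamma\le0$, so let $\gamma>0$.

[$\Longleftarrow$] The function $G$ is upper semicontinuous on $[y,\infty]$, and $G(y)=0$. It therefore has a maximizer larger than $y$. It suffices to show that no plan beats the best single excursion.

Take a finite plan with at least two excursions. If the last one has nonpositive payoff, delete it. Otherwise, remove the pause before it, which cannot lower its payoff. Then merge it with its predecessor by going straight to the greater depth. All mass is swept no later, and the occupied time interval shrinks. Induction settles finite plans. The payoff of an infinite plan is at most that of its first $n$ excursions plus $\gamma$ times the mass swept afterwards, and this mass tends to zero.

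[$\Longrightarrow$] Suppose that $G<0$ on $(y,\infty]$. A later excursion to depth $x>0$, valued at its own starting time, pays at most

$$\gamma\int_{(z,x]}e^{-\beta u}\,d\mu(u)-\int_0^{2x}e^{-\beta t}\,dt.$$

This is negative for $x\le y$, and is at most $G(x)<0$ for $x>y$. The only optimal plan is thus to be passive now and never come back. ∎

*Theorem 3.2:* For every prior and every $\beta\ge0$, each path of the unrelaxed CPP is indexable, with Whittle index

$$\gamma^*_\beta(y,z)=\inf_{x>z}\frac{C(x)}{R(x)}.$$

As $\beta\downarrow0$, this index converges to $\gamma_0^*=2/\nu$, where

$$\nu(y,z)=\sup_{x>z}\frac{F(x)-F(z)}{x-y}. \tag{III.1}$$

*Proof:* Since $R\ge0$, the condition of Lemma 3.1 is monotone in $\gamma$. It fails for $\gamma\le0$, and it holds for large $\gamma$ exactly when there is mass beyond $z$. This proves indexability and both formulas.

Fixing $x$ shows that $\limsup_{\beta\downarrow0}\gamma_\beta^*\le\gamma_0^*$. For any $K>0$,

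$$R(x)\le F(x)-F(z)\le1,\qquad C(x)\ge2e^{-\beta(y+2K)}\min(x-y,K).$$

Hence $\gamma_\beta^*\ge e^{-\beta(y+2K)}\min(\gamma_0^*,2K)$. Let $\beta\downarrow0$ and then $K\to\infty$. ∎

### C. Index Policy

We call $\nu$ the *priority*. The *level* $\ell(t)$ is the largest priority of an idle path at time $t$. Thus $2/\ell(t)$ is the best Whittle index among idle paths. The index policy has two rules.

1. An agent at the origin releases the path it came from, if any. It immediately enters an idle path of largest priority, which may be the same path.
2. An outbound agent continues as long as the active action is optimal at subsidy $2/\ell(t)$. Otherwise it returns to the origin. At level zero it always continues.

Ties in the first rule are broken arbitrarily. Simultaneous arrivals are processed one at a time, after which $\ell(t)$ is evaluated and the second rule is applied. At all times, $k$ paths are occupied and $m-k$ are idle.

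Under the second rule, an agent continues when its index is better than every idle index, and turns when some idle index is better than its own. By Lemma 3.1, the exact test for continuing is

$$F(x)-F(z)\ge\ell(t)\,(x-y)\quad\text{for some }x>z. \tag{III.2}$$

## IV. Performance

Fix a regular prior and let $\varphi=(1+\sqrt5)/2$. We use the identities $\varphi^2=\varphi+1$ and $\varphi^3=2+\sqrt5$. Norms and inner products are those of $L^2(0,\infty)$, and $|\cdot|$ denotes the Lebesgue measure of a set.

We represent each path by a function of the level. Cole et al. [3] represent machine schedules in a similar way, by functions of the Smith ratio. For $\lambda>0$, define

$$V(\lambda)=\max_{x\ge0}\,\bigl(F(x)-\lambda x\bigr),$$

and let $\zeta(\lambda)$ be the largest maximizer. Put $V(0)=F(\infty)$ and $\zeta(0)=\infty$. The function $\zeta$ is nonincreasing. It describes the concave envelope of $F$, which is the continuous form of Sidney's decomposition of a chain [13]. The function $V$ is convex, has subgradient $-\zeta$, and vanishes for large $\lambda$. Therefore

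$$V(\lambda)=\int_\lambda^\infty\zeta(s)\,ds\qquad(\lambda\ge0). \tag{IV.1}$$

### A. A lower bound for all strategies

*Lemma 4.1:* If $\delta\ge0$ is nondecreasing, then

$$\int\delta\,d\mu\ \ge\ \int_0^\infty\!\!\int_0^{\zeta(\lambda)}\delta(x)\,dx\,d\lambda.$$

In particular, $\sum_i\|\zeta_i\|^2\le2D$.

*Proof:* For $x\ge0$, the set $\{\lambda>0:\zeta(\lambda)>x\}$ is an interval with endpoints $0$ and $\lambda_0$, possibly empty. By Equation IV.1,

$$\int_0^\infty(\zeta(\lambda)-x)_+\,d\lambda=V(0)-V(\lambda_0)-\lambda_0x\le F(\infty)-F(x).$$

This is the claim for the indicator of $(x,\infty)$. Taking limits gives it for closed half-lines, and integrating over superlevel sets gives it for $\delta$. The last assertion is the case $\delta(x)=x$. ∎

The next bound is in the spirit of the parallel-machine bound of Eastman, Even and Isaacs [4].

*Lemma 4.2:* For every nonnegative $h\in L^2(0,\infty)$,

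$$J^*-D\ \ge\ (m-k)\|h\|^2-\sum_i\|(h-\zeta_i)_+\|^2 .$$

*Proof:* Fix any strategy. The delay $\delta_i(x)=t_i(x)-x$ is nonnegative and nondecreasing, by the speed limit. Fix $\lambda$, write $h=h(\lambda)$, and put $u_i=\min(h,\zeta_i(\lambda))$ and $U=\sum_iu_i$. Define

$$n_i(s)=\bigl|\{x\in(0,u_i]:t_i(x)+x\le s\}\bigr|.$$

The agent that first reaches $x$ is on path $i$ throughout $(t_i(x)-x,\ t_i(x)+x)$. Thus path $i$ holds an agent for at least $2n_i(s)$ time units in $[0,s]$. It follows that $\sum_in_i(s)\le ks/2$, and so

$$\sum_i\int_0^{u_i}\bigl(t_i(x)+x\bigr)dx=\int_0^\infty\Bigl(U-\sum_in_i(s)\Bigr)ds\ge\int_0^{2h}\Bigl(U-\frac{ks}2\Bigr)ds=2hU-kh^2 .$$

Subtracting $\sum_iu_i^2$ and using $\delta_i\ge0$, we obtain

$$\sum_i\int_0^{\zeta_i(\lambda)}\delta_i(x)\,dx\ge(m-k)h^2-\sum_i(h-u_i)^2 .$$

Integrate over $\lambda$ and apply Lemma 4.1, noting that $J-D=\sum_i\int\delta_i\,d\mu_i$. ∎

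### B. Excursions of the index policy

Consider one path under the index policy. Number by $j=1,2,\dots$ the excursions that enter it with positive priority. This list may be empty, finite or infinite.

Excursion $j$ starts at time $\tau_j$ and turns at depth $x_j$, at which moment the level is $b_j$. Put $x_0=0$, and define

$$a_j=\nu(0,x_{j-1}),\qquad p_j=F(x_j)-F(x_{j-1}),\qquad X_j=x_1+\dots+x_j .$$

If excursion $j$ never turns, we set $x_j=\infty$ and $b_j=a_{j+1}=0$, with the convention $0\cdot\infty=0$.

*Lemma 4.3:* The policy makes finitely many turns in any bounded time interval. The level is nonincreasing and tends to zero. Moreover, on each path:

(a) $\ell(t)\le a_j$ for $t\ge\tau_j$, and an outbound agent is never beyond $\zeta(\ell(t))$.

(b) $x_{j-1}<\zeta(a_j)\le x_j=\zeta(b_j)$ and $a_j\ge b_j\ge a_{j+1}$.

(c) $\displaystyle\int_{a_{j+1}}^{b_j}\zeta=b_jx_j$ and $\displaystyle\int_{a_{j+1}}^{a_j}\zeta=p_j$.

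(d) The sequence $a_j$ reaches or tends to zero, and $\sum_jp_j=F(\infty)$.

*Proof:* An arrival adds one path to the idle set and removes a path of largest priority. Hence the level cannot rise, and the new level is at most the priority of the path entered. In particular, an excursion that starts with priority zero runs at level zero and never ends.

Suppose that a path with frontier $z$ is entered with priority $a>0$. The supremum defining $a=\nu(0,z)$ is attained at some $x'>z$. For $z=0$ this is regularity. For $z>0$, the ratio in Equation III.1 is upper semicontinuous on $[z,\infty)$ and vanishes at $z$ and at infinity. Therefore $F(x)-ax\le F(z)$ for all $x\ge0$, with equality at $x'$. This gives

$$V(a)=F(z),\qquad\zeta(a)>z. \tag{IV.2}$$

Since $\ell\le a$ from now on, the point $x'$ satisfies Equation III.2 while the agent retraces $(0,z]$. After that the state has the form $(y,y)$. For $y\le\zeta(\ell)$, the test then succeeds exactly when $y<\zeta(\ell)$. Since $\zeta(\ell(t))$ is nondecreasing, the agent turns when it first meets this point.

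If excursion $j$ turns, then

$$V(a_{j+1})=F(x_j)=V(b_j)+b_jx_j>V(b_j),$$

so $a_{j+1}<b_j$. The first equality also holds when $a_{j+1}=0$, since the path is then exhausted. Together with Equations IV.1 and IV.2, this proves (a)–(c).

Every completed excursion on the path has depth at least $\zeta(a_1)>0$, so turns cannot accumulate. Suppose that $\ell\ge\lambda>0$ forever. Then every excursion ends, and there are infinitely many. Each sweeps mass at least $a_j\zeta(a_j)\ge\lambda\zeta(a_1)$, which is impossible with finitely many paths. Thus $\ell(t)\to0$.

If the list of excursions is infinite, then $a_{j+1}\le b_j\le\ell(\tau_j)\to0$. If it has $n$ entries, then $a_{n+1}=0$, since otherwise the path would remain idle forever with positive priority. Now (d) follows from Equation IV.2. ∎

Consequently, $J_W-D$ is the sum over all paths of $\sum_jp_j\tau_j$. The starting time $\tau_j$ is the time $2X_{j-1}$ spent on earlier excursions plus the time for which the path has been idle. We bound these two contributions in turn.

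### C. The cost of retracing

For the same path, define

$$e_j(\lambda)=\min(\zeta(\lambda),x_j)\,\mathbf 1\{\lambda\le a_j\},\qquad L=\sum_je_j,\qquad N=\sum_jp_jX_{j-1}.$$

Thus $e_j=x_j$ on $(0,b_j]$ and $e_j=\zeta$ on $(b_j,a_j]$. Lemma 4.3(c) gives $\int e_j=p_j$.

*Lemma 4.4:* $\quad 2N+\varphi\,\|L-\varphi\zeta\|^2\le2\|\zeta\|^2$.

*Proof:* Let $E=\sum_j\|e_j\|^2$. For $l<j$ we have $a_j\le b_l$, so $\langle e_l,e_j\rangle=x_lp_j$. On $(a_{j+1},a_j]$ we have $L=X_{j-1}+e_j$, and Lemma 4.3(c) gives

$$\int_{a_{j+1}}^{a_j}\zeta e_j=b_jx_j^2+\int_{b_j}^{a_j}\zeta^2=\|e_j\|^2 .$$

It follows that

$$\|L\|^2=2N+E,\qquad\langle L,\zeta\rangle=N+E. \tag{IV.3}$$

These quantities are finite. Indeed, the same computation for a partial sum $L_n$ gives $\|L_n\|^2\le2\langle L_n,\zeta\rangle$, so $\|L_n\|\le2\|\zeta\|$.

We next show that

$$\|\zeta\|^2\le\varphi E. \tag{IV.4}$$

Since $\zeta$ vanishes above $a_1$,

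$$\|\zeta\|^2-E=\sum_j\Bigl(\int_{a_{j+1}}^{b_j}\zeta^2-b_jx_j^2\Bigr).$$

The $j$th term is zero if $b_j=0$. It is also zero if $a_{j+1}=0<b_j$, because then $\zeta=x_j$ on $(0,b_j]$.

In the remaining case, write $a=a_{j+1}$, $b=b_j$, $x=x_j$ and $w=\zeta(a)>x$. On $(a,b]$ we have $x\le\zeta\le w$, and hence $\zeta^2\le(x+w)\zeta-xw$. Since $\int_a^b\zeta=bx$, the $j$th term is at most

$$(x+w)bx-xw(b-a)-bx^2=axw .$$

Also $bx\le(b-a)w$, that is, $b\ge aw/(w-x)$. Therefore

$$aw^2+\varphi^{-2}bx^2-\sqrt5\,axw\ \ge\ \frac{aw}{w-x}\,(w-\varphi x)^2\ \ge\ 0,$$

where we used $1+\sqrt5=2\varphi$ and $\sqrt5+\varphi^{-2}=\varphi^2$.

Now $aw^2\le\|e_{j+1}\|^2$ and $bx^2\le\|e_j\|^2$. Summing over $j$ yields

$$\|\zeta\|^2-E\le\frac{1+\varphi^{-2}}{\sqrt5}\,E=\frac E\varphi,$$

which is Equation IV.4.

Finally, Equations IV.3 and IV.4 give

$$\begin{aligned}2N+\varphi\|L-\varphi\zeta\|^2&=2N+\varphi(2N+E)-2\varphi^2(N+E)+\varphi^3\|\zeta\|^2\\&=\varphi^3\|\zeta\|^2-\sqrt5\,\varphi E\ \le\ 2\|\zeta\|^2 .\qquad∎\end{aligned}$$

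### D. The cost of waiting

Fix a horizon $H<\infty$, and define two functions common to all paths:

$$\theta(\lambda)=\bigl|\{t\in[0,H]:\ell(t)\ge\lambda\}\bigr|,\qquad h=\frac{\theta}{2\varphi}.$$

Both are bounded and have bounded support. For one path, let $I\subseteq[0,H]$ be the set of times at which it is idle, and put

$$u(t)=|I\cap[0,t]|,\qquad W^H=\sum_jp_j\bigl(2X_{j-1}+u(\tau_j)\bigr).$$

As $H\to\infty$, the quantity $W^H$ increases to $\sum_jp_j\tau_j$.

*Lemma 4.5:* Each path satisfies

$$W^H+\varphi^3\|(h-\zeta)_+\|^2\le2\|\zeta\|^2+\frac\varphi2\int_I t\,\ell(t)\,dt .$$

*Proof:* Let $g(\lambda)=|\{t\in I:\ell(t)\ge\lambda\}|$. We first claim that

$$\theta\le2L+g. \tag{IV.5}$$

Consider the time that excursion $j$ spends at a level of at least $\lambda>0$. It is zero if $\lambda>a_j$, and at most $2x_j$ if $\lambda\le b_j$. If $b_j<\lambda\le a_j$, all of this time precedes the turn, so it is at most $\zeta(\lambda)$ by Lemma 4.3(a). In each case it is at most $2e_j(\lambda)$. Excursions of priority zero contribute nothing. This proves the claim.

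Write $W^H=2N+\Delta$, where $\Delta=\sum_jp_ju(\tau_j)$. For $t\in I$, let $j$ be the number of excursions completed by time $t$, and let $S(t)=\sum_{l>j}p_l$. Then $\int_IS=\Delta$ and $t=2X_j+u(t)$.

Because the path is idle, $\ell(t)\ge a_{j+1}$. If $j\ge1$, we also have $\ell(t)\le b_j$. Hence

$$\int_0^{\ell(t)}L=X_j\,\ell(t)+S(t),\qquad\int_0^{\ell(t)}\zeta\ge S(t).$$

Integrating these two left sides over $t\in I$ gives $\langle L,g\rangle$ and $\langle\zeta,g\rangle$, respectively. Since $\ell$ is nonincreasing,

$$\|g\|^2=\int_I\int_I\min(\ell(s),\ell(t))\,ds\,dt=2\int_Iu(t)\,\ell(t)\,dt. \tag{IV.6}$$

We conclude that

$$\tfrac14\|g\|^2+\langle L,g\rangle=\tfrac12\int_It\,\ell(t)\,dt+\Delta,\qquad\langle\zeta,g\rangle\ge\Delta .$$

By Equation IV.5,

$$\begin{aligned}\varphi^3\|(h-\zeta)_+\|^2&\le\varphi\,\|L+g/2-\varphi\zeta\|^2\\&=\varphi\|L-\varphi\zeta\|^2+\varphi\bigl(\tfrac14\|g\|^2+\langle L,g\rangle\bigr)-\varphi^2\langle\zeta,g\rangle\\&\le\varphi\|L-\varphi\zeta\|^2+\frac\varphi2\int_It\,\ell(t)\,dt-\Delta .\end{aligned}$$

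Add $2N+\Delta$ to both sides and apply Lemma 4.4. ∎

*Theorem 4.6:* For all $1\le k<m$, every regular prior, and every way of breaking ties at the origin, the index policy satisfies

$$J_W\le(2+\sqrt5)\,J^*+(3-\sqrt5)\,D\le5J^* .$$

*Proof:* Exactly $m-k$ paths are idle at each time. The computation in Equation IV.6, with $[0,H]$ in place of $I$, gives $\|\theta\|^2=2\int_0^Ht\,\ell(t)\,dt$. Therefore

$$\frac\varphi2\sum_i\int_{I_i}t\,\ell(t)\,dt=(m-k)\,\varphi^3\|h\|^2 .$$

Sum Lemma 4.5 over the paths and apply Lemmas 4.1 and 4.2:

$$\sum_iW_i^H\le2\sum_i\|\zeta_i\|^2+\varphi^3\Bigl((m-k)\|h\|^2-\sum_i\|(h-\zeta_i)_+\|^2\Bigr)\le4D+\varphi^3(J^*-D).$$

As $H\to\infty$, the left side increases to $J_W-D$. This proves the first inequality. The second follows from $D\le J^*$. ∎

*Corollary 4.7:* Take any prior with $D<\infty$ and any $\varepsilon>0$. On each path, move the mass of $(0,\varepsilon)$ to the point $\varepsilon$. The index policy for this modified prior has expected search time at most $5J^*+10m\varepsilon$ under the original prior.

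*Proof:* The modified prior is regular. Its optimal cost is at most $J^*+2m\varepsilon$, because any strategy can be preceded by a visit to depth $\varepsilon$ on every path. Since each $t_i$ is nondecreasing, no strategy costs more under the original prior than under the modified one. ∎

## V. Examples

Multiplying all the measures by one constant changes neither the policy nor the ratio $J_W/J^*$. We therefore specify priors by unnormalized weights.

### A. Toy example

Take one agent, two paths, and a small $\eta>0$. The first path has density $1$ on $(0,\frac12]$ and density $1-2\eta$ on $(\frac12,1]$. The second has an atom of weight $(1-\eta)\eta$ at distance $\eta$.

The initial priorities are $1$ and $1-\eta$. The agent searches the first path to $\frac12$, leaves it to inspect the atom, and then searches it again from the origin. As $\eta\to0$, we have $J_W\to1$ and $J^*\to\frac12$.

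Thus a path of negligible probability can double the search time by interrupting a more important one. Repeating such interruptions at many scales gives the worst case.

### B. Larger example

Fix $n\ge2$ and parameters

$$r>\varphi,\qquad\frac1{r(r-1)}<q<1,\qquad0<\varepsilon<\min\bigl(1-q,\tfrac14\bigr).$$

The inequality $r>\varphi$ is what allows the choice of $q$. Put $x_0=0$, and let $x_j=r^j$ and $a_j=r^{-2j}$ for $1\le j\le n$.

There are $k$ identical *main* paths. Each has weight $r^{-j}$ spread uniformly over $(x_{j-1},x_j]$, for $1\le j\le n$. The densities on these intervals are $d_1=a_1$ and $d_{j+1}=a_j/(r(r-1))$. For $j<n$ they satisfy

$$a_{j+1}\le d_{j+1}<qa_j<a_j\le d_j .$$

Hence $\zeta=x_j$ on $[qa_j,a_j]$. Since $F(x_j)-a_jx_j=F(x_{j-1})$, an idle main path with frontier $x_{j-1}$ has priority $a_j$.

There is one *decoy* path. For $1\le j<n$, it has an atom of weight $qa_jv_j$ at $v_j=\varepsilon^{n-j}$. Put $v_0=0$. The chords of its distribution function between consecutive points $v_j$ have slopes $s_1=qa_1$ and $s_j=qa_j/(1-\varepsilon)$ for $1<j<n$. Setting $s_n=0$, we have

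$$s_{j+1}<a_{j+1}<qa_j\le s_j .$$

On the decoy, therefore, $\zeta=v_j$ on $[a_{j+1},qa_j]$, and the idle priority at frontier $v_{j-1}$ is $qa_j$.

All other paths are empty. This prior is regular.

*Theorem 5.1:* For every $1\le k<m$, the supremum of $J_W/J^*$ over regular priors is exactly $5$.

*Proof:* Theorem 4.6 gives the upper bound. For the lower bound we use the prior above. Let $Y_j=v_1+\dots+v_j$, so that $Y_j<\frac13$.

We claim that the $j$th excursions on all main paths start in the window

$$[\,2X_{j-1},\ 2X_{j-1}+2Y_{j-1}\,],$$

and that once they have all started, the decoy is idle with frontier $v_{j-1}$. This holds for $j=1$.

Assume the claim for some $j<n$. Each of these excursions reaches at least $x_j$, and the window is shorter than $x_j$. Thus the level is $qa_j$ when each agent reaches $x_j$, and all agents turn there.

The first agent to return enters the decoy, since $qa_j>a_{j+1}$. While it is there, some main path is idle and the level is $a_{j+1}$. It therefore turns at $v_j$, and enters a main path after a detour of length $2v_j$. Every other agent enters a main path immediately on its return, because the decoy is then occupied or has priority below $a_{j+1}$. This proves the claim for $j+1$.

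A main path contributes

$$D_0=\frac12+(n-1)\frac{r+1}{2r}$$

to $D$. As $n\to\infty$ with the other parameters fixed,

$$J_W\ge kD_0+2k\sum_{j=1}^nr^{-j}X_{j-1}=kD_0+\frac{2kn}{r-1}-O(1).$$

An alternative strategy clears the decoy in time $2\varepsilon$ and then sends one agent straight along each main path. The total weight is bounded independently of $n$, so $J^*\le kD_0+O(1)$. It follows that

$$\liminf_{n\to\infty}\frac{J_W}{J^*}\ge1+\frac{4r}{r^2-1}.$$

The right side tends to $5$ as $r\downarrow\varphi$. ∎

*Remark 5.2:* Take $m=2k$ and use $k$ identical decoys. All agents then execute the one-agent search in lockstep. For the normalized prior, $J_W$ is the same as for $k=1$, while $J^*$ is no larger. The gap therefore persists as the system is replicated. The asymptotic optimality theorem of Weber and Weiss [17], which concerns average rewards under a stability hypothesis, does not extend to this setting.

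*Corollary 5.3:* For $k=1$ and $m=3$, the policy based on the relaxed index of [16] has worst-case ratio at least $5$.

*Proof:* Write $P(x)=F(x)-F(z)$. Let $y=z$ on the active path and $y=0$ on the others. The index in Equations III.1–III.2 of [16] is

$$\inf_{x>z}\left[\frac{2(x-y)}{P(x)}+\frac1{P(x)}\int_{(z,x]}u\,d\mu(u)-2(x-z)\right].$$

If the prior is supported within distance $B$, we may restrict to $x\le B$. This index then differs from $2/\nu(y,z)$ by at most $2B$.

Multiply the weights of the example by a small $\eta$, and place the remaining probability at distance $\eta^2$ on a third path. That path is searched first, which takes time $2\eta^2$. The other finite values of $2/\nu$ are multiplied by $1/\eta$.

Each subsequent choice between unexhausted paths is decided by one of the finitely many strict inequalities $d_{j+1}<qa_j<a_j$ and $s_{j+1}<a_{j+1}<qa_j$. The corresponding index gaps have order $1/\eta$, so for small $\eta$ the relaxed index makes the same choices. Its cost is at least $\eta J_W$, whereas the optimum is at most $\eta J^*+2\eta^2$. Here $J_W$ and $J^*$ refer to the unnormalized example. Let $\eta\to0$ and apply the proof of Theorem 5.1. ∎

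## VI. Conclusion

The single-goal Cow Path Problem is Whittle-indexable without an independence relaxation. For regular priors, its index policy has worst-case ratio exactly five in expected search time, for every number of agents and every larger number of paths. The bound holds against all strategies, and it extends to every prior with finite mean at an arbitrarily small additive cost.

In the worst case, a nearly empty path repeatedly interrupts the search at depths that grow by the golden ratio. The index of a path does not account for the delay that such an interruption imposes on the other paths. It remains open how far below five a different index, still computed from one path alone, can bring the ratio.
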